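# Adaptive Fusion of Many Small Categories: Limit Theory, the Hilbert Transform, and Stein's Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adaptive all-pairs fusion estimator in generalized linear models with a nominal effect modifier, when the number $k$ of levels grows but the information per level does not. For independent and identically distributed levels, strongly convex losses within levels and a bounded parameter space, we find its limit at the critical tuning $\lambda\asymp 1/k$. Each fitted coefficient becomes a function of its own initial estimate alone. In balanced varying intercept models whose initial estimates have a bounded density, this function is given by the isotonic regression of a Hilbert transform correction. If, in addition, responses are Gaussian and the true effects bounded, the fit has $k^{1/2+o(1)}$ clusters but degrees of freedom of order $k$.

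Applied to sample eigenvalues, the same estimator is a version of Stein's isotonized covariance estimator of 1975. We prove that this version and Stein's own attain asymptotically the smallest risk of any orthogonally equivariant estimator under Stein's loss. This holds for Gaussian data, a ratio of dimension to sample size tending to $c\in(0,1)$, and spectra bounded away from zero and infinity.

**Keywords:** Categorial Predictors, Fused Lasso, Hilbert Transform, Isotonic Regression, Covariance Estimation

## 1 Introduction

Factors such as study center, school or region often have many levels and few observations per level. If such a factor $u\in\{1,\dots,k\}$ modifies the effects in a generalized linear model (GLM), the linear predictor is

$$\eta=\beta_0(u)+x_1\beta_1(u)+\dots+x_p\beta_p(u),\qquad \beta_j(r)=\beta_{jr}.\tag{1}$$

Oelker, Gertheiss and Tutz (2012) penalize all differences $|\beta_{jr}-\beta_{js}|$, each divided by its maximum likelihood (ML) estimate. Building on Zou (2006), Bondell and Reich (2009) and Gertheiss and Tutz (2012), they obtain oracle properties for fixed $k$ and growing class sizes. For a multi-center trial they propose the method in place of random intercepts or finite mixtures, with the number of clusters left to the data (see also Tutz and Oelker, 2017). But those competitors are designed for the opposite regime, many levels of limited size. We ask what adaptive fusion estimates in that regime.

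For growing $k$, Stokell et al. (2021) and Behdin et al. (2026) study cluster recovery by nonconvex methods under separation conditions. Such conditions fail when the noise per level does not vanish relative to the gaps. Population limits without separation are known for unweighted fusion (Radchenko and Mukherjee, 2017; Dunlap and Mourrat, 2021), and García Trillos and Slepčev (2016) treat total variation on neighborhood graphs. Chiquet et al. (2017) show that weights decreasing with distance give paths without splits for Gaussian responses. The adaptive weights need a different limit theory. They typically have infinite mean, and this determines the answer.

In Section 2 we derive the limit for independent and identically distributed (i.i.d.) levels and a bounded parameter space. Two levels with the same initial estimate of a coefficient get the same limiting fit, whatever their class sizes. In balanced varying intercept models with continuous responses the limit is explicit.

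Section 3 treats the balanced Gaussian case with bounded effects. There the number of clusters is $\sqrt k$ up to logarithmic factors, regardless of the true number. Any tuning that gives $o(\sqrt{k/\log k})$ clusters collapses the fit to the grand mean.

In Section 4 we identify data for which the adaptive weights are the right ones: the eigenvalues of a Gaussian sample covariance matrix. This leads to a proof that Stein's (1975) estimator is asymptotically optimal, for well-conditioned covariances and dimension proportional to, and smaller than, the sample size. All proofs are in the Appendix.

## 2 Penalized Estimation

Let $\omega_r$ denote the data of level $r$, that is, its class size, covariates and responses. Write $\beta_r=(\beta_{0r},\dots,\beta_{pr})$, and let $L(\omega_r,\beta_r)$ be the negative log-likelihood of the level. Let $z_r=z(\omega_r)\in\mathbb R^{p+1}$ be an initial estimate, typically the ML-estimate. For $t>0$, the estimator $\hat\beta=\hat\beta(t)$ minimizes

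$$\mathcal M_{k,t}(\beta)=\frac1k\sum_{r}L(\omega_r,\beta_r)+tJ_k(\beta),\qquad J_k(\beta)=\frac1{k^2}\sum_{j=0}^p\sum_{r<s}\frac{|\beta_{jr}-\beta_{js}|}{|z_{jr}-z_{js}|},\tag{2}$$

over $\beta_{jr}\in I$, where $I$ is a compact interval. Multiplied by $k$, this is the adaptive fusion criterion of Oelker et al. (2012) with tuning parameter

$$\lambda=t/k.$$

We put $0/0=0$ and $a/0=\infty$ for $a>0$, so tied initial estimates are fused. A coefficient that is not modified, such as a common treatment effect, is covered by making its initial estimate constant.

### 2.1 Computational Issues

The *balanced varying intercept model* has $p=0$, a canonical link and

$$L(\omega_r,b)=m\{K(b)-\bar y_rb\},\qquad z_r=h^{-1}(\bar y_r).$$

Here $K$ is the cumulant function, $h=K'$ is the response function, $\bar y_r$ is the class mean, and $m$ is the common class size divided by the dispersion. The interval $I$ lies in the interior of the natural parameter space. Write $\operatorname{iso}(v)$ for the Euclidean projection of $v$ on the nondecreasing vectors.

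**Proposition 1** *In the balanced varying intercept model, suppose the $z_r$ are finite and $z_1<\dots<z_k$. Put*

$$V_r=\sum_{s\ne r}\frac1{z_r-z_s}.$$

*Then $(h(\hat\beta_r))_r$ equals $\operatorname{iso}(\bar y-\lambda V/m)$, truncated to $h(I)$. Without the constraint $\beta_r\in I$, the formula holds without truncation.*

So one pass of the pool-adjacent-violators algorithm gives the exact solution. For Gaussian responses, the preservation of order behind this formula is due to Chiquet et al. (2017).

### 2.2 Large Sample Properties

Let $\theta_r$ be the true coefficient vector of level $r$. We take $I=[-R,R]$; any other compact interval is reduced to this by a shift. The assumption is:

**(A)** The pairs $(\theta_r,\omega_r)$ are i.i.d. copies of $(\theta,\omega)$. On $I^{p+1}$, the loss $L(\omega,\cdot)$ is strongly convex with modulus $\kappa(\omega)>0$ and Lipschitz for the $\ell_1$-norm with constant $\Lambda(\omega)$. Both $\Lambda(\omega)$ and $|L(\omega,0)|$ are integrable.

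This holds, for example, in logistic and Poisson regression with bounded covariates, bounded class sizes, bounded true coefficients and designs of full rank within levels. The ML-estimate over $I^{p+1}$ then always exists.

A *separable rule* is a vector $f=(f_0,\dots,f_p)$ of measurable functions $f_j:\mathbb R\to I$, applied coordinatewise: $f(z)=(f_j(z_j))_j$. With $z'$ an independent copy of $z=z(\omega)$, define

$$\mathcal M_t(f)=\mathbb E\,L(\omega,f(z))+\frac t2\sum_{j=0}^p\mathbb E\,\frac{|f_j(z_j)-f_j(z_j')|}{|z_j-z_j'|}.\tag{3}$$

**Proposition 2** *Suppose (A) holds.*

*(a) Fix $t\in(0,\infty)$. Up to null sets, $\mathcal M_t$ has a unique minimizer $f_t$ among separable rules. With probability one, for every sequence $t_k\to t$, possibly data-dependent,*

$$\frac1k\sum_r\|\hat\beta_r(t_k)-f_t(z_r)\|^2\to0.$$

*(b) Suppose also that $\theta\in I^{p+1}$ and that $z$ is the ML-estimate over $I^{p+1}$. Then with probability one, for each $j$,*

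$$\liminf_{k\to\infty}\ \inf_{t>0}\ \frac1k\sum_r\{\hat\beta_{jr}(t)-\theta_{jr}\}^2\ \ge\ \mathbb E\operatorname{Var}(\theta_j\mid z_j).$$

The main point of (a) is that the limit is separable, although the likelihood couples the coefficients and weights the levels by their class sizes. The reason is that $1/|z_j-z_j'|$ collects a comparable amount of weight from every dyadic scale, so levels with nearly equal initial estimates are tied together.

Part (b) applies to every choice of tuning, including cross-validation. The posterior mean of a correctly specified random effects or mixture model has risk $\mathbb E\operatorname{Var}(\theta_j\mid\omega)$. The bound in (b) is strictly larger unless that posterior mean is a function of $z_j$ alone. Gaussian effects with two different class sizes show how this fails: the posterior mean shrinks small classes more strongly, and adaptive fusion in the limit cannot.

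Part (a) remains true if the selection term $\lambda\sum_r|\beta_{jr}|/|z_{jr}|$ of Oelker et al. (2012) is added for coefficients with $\mathbb E|z_j|^{-1/2}<\infty$. At the critical tuning, that term has no effect on the limit.

The limit is explicit in the balanced case. If $z$ has density $\rho$, let

$$H(x)=\text{p.v.}\int\frac{\rho(y)}{x-y}\,dy$$

be $\pi$ times its Hilbert transform. Let $\operatorname{Iso}_\rho$ denote the projection in $L^2(\rho)$ on the nondecreasing functions.

**Proposition 3** *In the balanced varying intercept model with i.i.d. levels, suppose that $z$ has a bounded density $\rho$ and that $\mathbb E\,h(z)^2<\infty$. Then $h(f_t)$ equals*

$$\operatorname{Iso}_\rho\Big(h-\frac tmH\Big),$$

*truncated to $h(I)$.*

## 3 Number of Clusters and Degrees of Freedom

Consider Gaussian class means, scaled to unit error variance:

$$y_r=\theta_r+\varepsilon_r,\qquad \varepsilon_r\sim N(0,1),\qquad \theta_r\sim G,\tag{4}$$

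with all variables independent and $G$ supported in $[-B,B]$. This includes every finite mixture. We use (2) with $L=(y_r-b)^2/2$, $z_r=y_r$ and no constraint on $\beta$. Let $\rho$ be the density of $y_r$, and put

$$F_t=\operatorname{Iso}_\rho(x-tH).$$

A *cluster* is a maximal set of levels with equal estimates, and $N(t)$ is the number of clusters. The degrees of freedom are $\mathrm{df}(t)=\sum_r\mathbb E(\hat\beta_r\varepsilon_r)$.

**Proposition 4** *Assume model (4). Then $N(t)$ is nonincreasing in $t$, and the following hold.*

*(a) For fixed $t>0$, almost surely $k^{-1}\sum_r\{\hat\beta_r-F_t(y_r)\}^2\to0$. Moreover,*

$$\sqrt{k/\log k}=O_P(N(t)),\qquad N(t)=O_P\big(\sqrt k\,(\log k)^{3/2}\big).$$

*(b) With $A$ running over the clusters,*

$$\mathrm{df}(t)=\mathbb E\Big[N(t)+\lambda\sum_A\frac1{|A|}\sum_{r\in A,\,s\notin A}\frac1{(y_r-y_s)^2}\Big].$$

*For fixed $t>0$, $\mathrm{df}(t)/k\to\int\rho\,dF_t>0$.*

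*(c) If a data-dependent $\hat t$ gives $N(\hat t)=o_P(\sqrt{k/\log k})$, then $k^{-1}\sum_r\{\hat\beta_r(\hat t)-\bar y\}^2\to0$ in probability, where $\bar y$ is the grand mean.*

*(d) If $\operatorname{Var}(\theta)\ge1$ and $\hat t$ minimizes $\sum_r\{\hat\beta_r(t)-\theta_r\}^2$, then $\log N(\hat t)/\log k\to1/2$ in probability.*

By (c), no tuning recovers a nondegenerate finite mixture. The fit either has far too many clusters or is asymptotically constant. Under the condition in (d), the tuning with the smallest error falls in the first case.

For fixed weights, the degrees of freedom equal the expected number of clusters (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). For adaptive weights, counting clusters understates them by a factor $k^{1/2+o(1)}$.

As an illustration, let all true effects be zero. Then $H(x)=e^{-x^2/2}\int_0^xe^{u^2/2}du$ and $H'=1-xH\le1$. For $t\le1$ the limit $F_t=x-tH$ is strictly increasing. It shrinks the central levels and leaves the extreme ones almost unchanged.

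## 4 Special Case: Sample Eigenvalues as Categories

For independent Gaussian levels, the Bayes correction to $y_r$ is $\rho'/\rho$, not a multiple of $H$. However, $V_r$ is the derivative of $\log\prod_{r<s}|z_r-z_s|$ with respect to $z_r$, and this product appears in the joint density of sample eigenvalues.

Let $x_1,\dots,x_n$ be i.i.d. $N_k(0,\Sigma)$ with $n>k$, and write

$$S=\frac1n\sum_ix_ix_i^T=\sum_rl_ru_ru_r^T,\qquad l_1<\dots<l_k.$$

Orthogonally equivariant estimators have the form $\hat\Sigma_\varphi=\sum_r\varphi_r(l)u_ru_r^T$ with $\varphi_r>0$. Their risk under Stein's loss is

$$\mathcal R(\varphi,\Sigma)=\frac1k\,\mathbb E\big\{\operatorname{tr}(\Sigma^{-1}\hat\Sigma_\varphi)-\log\det(\Sigma^{-1}\hat\Sigma_\varphi)-k\big\}.$$

Stein (1975, 1986) proposed $\varphi_r=1/\hat d_r$, where

$$\hat d_r=\frac{n-k+1}{n\,l_r}+\frac2n\sum_{s\ne r}\frac1{l_r-l_s}.$$

These values can be negative and out of order, so they are isotonized:

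$$\hat\varphi_r=1/\hat\psi_r,\qquad \hat\psi=\operatorname*{argmin}_{\psi_1\ge\dots\ge\psi_k}\ \sum_rw_r(\psi_r-\hat d_r)^2.\tag{5}$$

With $w_r=l_r$, this is the output of Stein's pooling algorithm as described by Lin and Perlman (1985); the equivalence is checked in the Appendix. With $w_r=1$, it minimizes $\sum_r(\hat d_r\varphi_r-\log\varphi_r)$ under the order constraint, which is the approach of Haff (1991).

The second version is exactly an adaptive fusion estimator. Take a gamma GLM with canonical link, $m=1$, responses $\bar y_r=(n-k+1)/(nl_r)$ and $\lambda=2/(n-k+1)$. Then $z_r=-1/\bar y_r$ and $\bar y-\lambda V=\hat d$, so the fitted means in Proposition 1 are $\hat\psi$.

Stein's estimator is a standard benchmark, but the isotonizing step has been an obstacle to its theory (Rajaratnam and Vincenzi, 2016). Ledoit and Wolf (2018, 2022), building on Ledoit and Péché (2011), reach asymptotic optimality by replacing or smoothing the singular sum in $\hat d_r$. We are not aware of an optimality proof for (5) itself. The next result shows that neither change is needed.

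**Proposition 5** *Let $k/n\to c\in(0,1)$. Let $\mathcal S_k$ be the set of $k\times k$ covariance matrices with eigenvalues in a fixed interval $[\underline\tau,\bar\tau]\subset(0,\infty)$. For both $w_r=l_r$ and $w_r=1$, the estimator (5) satisfies*

$$\sup_{\Sigma\in\mathcal S_k}\Big\{\mathcal R(\hat\varphi,\Sigma)-\inf_\varphi\mathcal R(\varphi,\Sigma)\Big\}\to0.$$

*The infimum is over all orthogonally equivariant estimators, including those that use the true $\Sigma$ to choose $\varphi$.*

The proof needs no control of individual eigenvalue spacings. Small spacings enter the relevant partial sums with a favorable sign, just as large weights can only strengthen a fusion penalty.

## 5 Summary and Discussion

With many i.i.d. levels of limited size, adaptive fusion has a definite limit, but in general it is not the limit of a mixture or random effects model. Each coefficient is shrunk by a function of its own initial estimate. In the balanced Gaussian model the fit has about $\sqrt k$ clusters, so their number should not be read as a number of subpopulations or as degrees of freedom. For Gaussian sample eigenvalues, under the conditions of Proposition 5, the same penalty is asymptotically optimal.

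Some questions remain open. The bounds in Proposition 4(a) differ by a factor $(\log k)^2$. We give no rates in Propositions 2 and 5. In Proposition 2, separability is enforced by a logarithmic divergence, so it may set in slowly. Ordinal modifiers, non-Gaussian covariance estimation and the case $k\ge n$ are not covered.

## Appendix

We use the following facts on isotonic regression (Robertson et al., 1988). They also hold with weights. Fact (I1) and the first sentence of (I3) also hold in $L^2(\rho)$.

**(I1)** If $\hat v=\operatorname{iso}(v)$, then $\langle v-\hat v,\phi\rangle\le0$ for nondecreasing $\phi$. The inner product is zero if $\phi$ is a Lipschitz function of $\hat v$.

**(I2)** On a block of constancy, $\hat v$ is the average of $v$. Lower segments of the block have at least this average, and upper segments at most this average. Indices $r$ and $r+1$ lie in different blocks if and only if every interval ending at $r$ has a smaller average than every interval starting at $r+1$.

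**(I3)** The projection is monotone and 1-Lipschitz, and it commutes with adding constants. In finite dimensions it is piecewise linear, and it is unchanged by averaging two adjacent entries that violate the order.

### Proof of Proposition 1

**(i) Order.** Replace $|\xi|$ in the numerators of (2) by $\sqrt{\xi^2+\epsilon}$, and let $\phi$ be the derivative of this function. Minimize over the nondecreasing vectors in $I^k$. Let $A$ be a block of the minimizer with common value $b$. For $r\in A$, the partial derivative of $k$ times the criterion is

$$D_r=m\{h(b)-\bar y_r\}+\lambda\sum_{s\notin A}\frac{\phi(b-\beta_s)}{|z_r-z_s|}.$$

For $s$ below $A$, the numerator is positive and the denominator increases with $r$. For $s$ above $A$, the numerator is negative and the denominator decreases. Hence $D_r$ decreases in $r\in A$.

If $b<\max I$, the last member of $A$ can be raised, so its derivative is nonnegative. Then all $D_r\ge0$ on $A$. Likewise, $b>\min I$ gives all $D_r\le0$. These are the optimality conditions on $I^k$ without the order constraint. As $\epsilon\to0$ the criteria converge uniformly, so the unique minimizer of (2) is nondecreasing.

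**(ii) Formula.** For nondecreasing $\beta$,

$$\sum_{r<s}\frac{|\beta_s-\beta_r|}{z_s-z_r}=\sum_r\beta_rV_r.\tag{6}$$

Put $\tilde y=\bar y-\lambda V/m$. By (6) and (I1),

$$\frac km\mathcal M_{k,t}(\beta)=\sum_r\{K(\beta_r)-\tilde y_r\beta_r\}\ \ge\ \sum_r\{K(\beta_r)-\operatorname{iso}(\tilde y)_r\beta_r\}.$$

The stated vector minimizes the right side coordinatewise. It is a nondecreasing Lipschitz function of $\operatorname{iso}(\tilde y)$, so equality holds for it.

Finally, truncating $\beta$ to $[z_1,z_k]$ does not increase the criterion. The unconstrained case therefore follows by choosing $I$ with $[z_1,z_k]$ in its interior. ∎

### Proof of Proposition 2

The first step is a deterministic lemma. That a sufficiently singular kernel forces constancy is familiar from Brezis (2002). Let $\mathcal G_{T,M}$ be the set of $I$-valued functions that vanish outside $[-T,T)$ and are constant on the dyadic intervals of length $2^{-M}$.

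**Lemma 1** *Let $x_r\in\mathbb R$ and $b_r\in I$, and suppose $e=k^{-2}\sum_{r<s}|b_r-b_s|/|x_r-x_s|<\infty$. For integers $T,M\ge1$ and $\epsilon>0$ there is a $g\in\mathcal G_{T,M}$ with*

$$\frac1k\sum_r|b_r-g(x_r)|\le\frac{4e}{M\epsilon}+4RT\epsilon+\frac Rk\,\#\{r:x_r\notin[-T,T)\}.$$

*Proof.* Sum $2^\nu$ over those $\nu\in\{1,\dots,M\}$ for which $x_r$ and $x_s$ share a dyadic interval of length $2^{-\nu}$. The result is at most $2/|x_r-x_s|$. Hence, for some $\nu\le M$,

$$\frac{2^\nu}{k^2}\sum_Q\ \sum_{r<s:\ x_r,x_s\in Q}|b_r-b_s|\le\frac{2e}M,$$

where $Q$ runs over the dyadic intervals of length $2^{-\nu}$ in $[-T,T)$.

On each nonempty $Q$, let $g$ be the mean of the $b_r$ with $x_r\in Q$, and put $g=0$ elsewhere. If $Q$ contains $n_Q$ points, its inner sum is at least $(n_Q/2)\sum_{x_r\in Q}|b_r-g(x_r)|$. So the intervals with $n_Q\ge\epsilon k2^{-\nu}$ contribute at most $4e/(M\epsilon)$. The other intervals contain at most $2T\epsilon k$ points in total, each with error at most $2R$. ∎

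**(a) Convergence**

**(i) The population problem.** Define $\mathcal M_t^\eta$ and $\mathcal M_{k,t}^\eta$ by replacing each weight $1/|z_j-z_j'|$ with its minimum with $1/\eta$.

Let $\rho_j$ be the law of $z_j$. The separable rules form a convex, weakly compact subset of $\prod_jL^2(\rho_j)$. Each $\mathcal M_t^\eta$ is convex and continuous there, hence weakly lower semicontinuous. Also $\mathcal M_t^\eta\uparrow\mathcal M_t$ as $\eta\downarrow0$. Thus $\mathcal M_t$ has a minimizer, which is unique because $\kappa>0$.

The sets $\{\mathcal M_t^\eta\le\sup_{\eta'}\min\mathcal M_t^{\eta'}\}$ are nonempty, nested and weakly compact. They have a common point, so

$$\min\mathcal M_t^\eta\uparrow\min\mathcal M_t.\tag{7}$$

**(ii) Lower bound.** We claim that, with probability one, every sequence $\beta^{(k)}$ with bounded $J_k(\beta^{(k)})$ satisfies

$$\liminf_k\mathcal M_{k,t}(\beta^{(k)})\ge\min\mathcal M_t.\tag{8}$$

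Fix integers $T,M$ and a rational $\eta>0$. The strong laws for means and U-statistics (Hoeffding, 1961) give $\mathcal M_{k,t}^\eta((g(z_r))_r)\to\mathcal M_t^\eta(g)$ for each $g\in\mathcal G_{T,M}^{p+1}$. The convergence is uniform in $g$, since the class is compact and finite-dimensional and the Lipschitz constants stay bounded. We work on the event where this holds for all $T,M,\eta$.

Given $\epsilon'>0$, choose first $T$, then $\epsilon$, then $M$ in Lemma 1. For all large $k$ we obtain $g^{(k)}\in\mathcal G_{T,M}^{p+1}$ with

$$\frac1k\sum_r\|\beta_r^{(k)}-g^{(k)}(z_r)\|_1\le\epsilon'.$$

Replacing $\beta^{(k)}$ by $(g^{(k)}(z_r))_r$ changes $\mathcal M_{k,t}^\eta$ by at most

$$\frac{t\epsilon'}\eta+\Lambda_0\epsilon'+\frac{2R(p+1)}k\sum_r\Lambda(\omega_r)\,1\{\Lambda(\omega_r)>\Lambda_0\}$$

for any integer $\Lambda_0$. Let $k\to\infty$, then $\epsilon'\to0$, then $\Lambda_0\to\infty$. This gives $\liminf\mathcal M_{k,t}(\beta^{(k)})\ge\min\mathcal M_t^\eta$, and (8) follows from (7).

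**(iii) Conclusion.** Comparison with $\beta=0$ gives

$$t_kJ_k(\hat\beta)\le R(p+1)\,k^{-1}\sum_r\Lambda(\omega_r),\tag{9}$$

so $J_k(\hat\beta)$ is bounded. Put $\tilde\beta_r=f_t(z_r)$. Since $\mathcal M_t(f_t)<\infty$, the strong laws give $\mathcal M_{k,t_k}(\tilde\beta)\to\min\mathcal M_t$.

The midpoint $\bar\beta=(\hat\beta+\tilde\beta)/2$ also has bounded $J_k$. Strong convexity and the optimality of $\hat\beta$ yield

$$\frac1{8k}\sum_r\kappa(\omega_r)\|\hat\beta_r-\tilde\beta_r\|^2\le\mathcal M_{k,t_k}(\tilde\beta)-\mathcal M_{k,t_k}(\bar\beta).$$

By (8), the right side has upper limit at most zero. The weights $\kappa(\omega_r)$ can be dropped, because the coefficients are bounded and $\mathbb P(\kappa<\kappa_0)\to0$ as $\kappa_0\to0$. This proves (a).

The selection term changes the criterion by at most $t_kRk^{-2}\sum_r|z_{jr}|^{-1}$. If $\mathbb E|z_j|^{-1/2}<\infty$, this tends to zero almost surely by the Marcinkiewicz–Zygmund law. The argument above is unaffected.

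**(b) Risk bound**

It suffices to consider subsequences along which $t_k\to t\in[0,\infty]$.

If $t>0$, then $J_k(\hat\beta)$ is bounded by (9). By Lemma 1, the $j$th coordinate of $\hat\beta$ is within any prescribed mean distance of a rule in a fixed class $\mathcal G_{T,M}$. Uniformly on that class, the empirical squared error converges to

$$\mathbb E\{g(z_j)-\theta_j\}^2\ge\mathbb E\operatorname{Var}(\theta_j\mid z_j).$$

If $t=0$, compare $\hat\beta$ with $(z_r)_r$, for which $J_k\le(p+1)/2$. Since $z_r$ minimizes $L(\omega_r,\cdot)$, we get $k^{-1}\sum_r\kappa(\omega_r)\|\hat\beta_r-z_r\|^2\le(p+1)t_k\to0$. The error then tends to $\mathbb E(z_j-\theta_j)^2$, which obeys the same bound. ∎

### Proof of Proposition 3

Assumption (A) holds. By Proposition 1 the estimates are ordered like the $z_r$. Proposition 2 and the strong law for U-statistics then give

$$\mathbb E\big[\{f_t(z)-f_t(z')\}_+\,1\{z<z'\}\big]=0.$$

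So $f_t$ has a nondecreasing version.

Let $H_\eta$ be defined like $H$, with the integral restricted to $|x-y|>\eta$. Since $\rho\in L^2(\mathbb R)$, we have $H_\eta\to H$ in $L^2(\mathbb R)$. For bounded nondecreasing $f$,

$$\frac12\iint_{|x-y|>\eta}\frac{|f(x)-f(y)|}{|x-y|}\rho(x)\rho(y)\,dx\,dy=\int fH_\eta\,\rho.$$

Letting $\eta\to0$ gives

$$\mathcal M_t(f)=m\int\Big\{K(f)-\Big(h-\frac tmH\Big)f\Big\}\rho.$$

As $\rho$ is bounded, $H\in L^2(\rho)$. Step (ii) of the proof of Proposition 1 now applies in $L^2(\rho)$. ∎

### Proof of Proposition 4

Put $\tilde y=y-\lambda V$. After sorting, $\hat\beta=\operatorname{iso}(\tilde y)$. For $\lambda'<\lambda$, the vector $y-\lambda'V$ is a convex combination of $\tilde y$ and the increasing vector $y$. By (I2), every break between clusters at $\lambda$ is also a break at $\lambda'$. So $N(t)$ is nonincreasing.

We use two properties of $\rho$. First, $|\rho'(x)/\rho(x)+x|\le B$, so $\log\rho(x)=-x^2/2+O(1+|x|)$. Second, $H$ and $H'$ are bounded, since $H$ is a mixture of translates of the function in the illustration of Section 3.

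**(i) Limits.** Let $\Psi$ be convex with Lipschitz derivative. By (I1) and (6),

$$\sum_r\Psi'(\hat\beta_r)(y_r-\hat\beta_r)=\lambda\sum_r\Psi'(\hat\beta_r)V_r\ge0.$$

Hence $\sum\Psi(\hat\beta_r)\le\sum\Psi(y_r)$. Take $\Psi(x)=(|x|-R)_+^2$. Then truncation at $\pm R$ has a mean square effect that is small for large $R$, uniformly in $t$. By Proposition 1, the truncated estimator is the estimator for $I=[-R,R]$. Propositions 2 and 3 now give the first claim of (a).

Comparing $\hat\beta$ with $y$ and with $0$ gives

$$\frac1k\sum_r(\hat\beta_r-y_r)^2\le t,\qquad J_k(\hat\beta)\le\frac1{2tk}\sum_ry_r^2.\tag{10}$$

If $t_k\to\infty$, the second bound shows that the mean of $|\hat\beta_r-\hat\beta_s|$ over pairs with $|y_r|,|y_s|\le R$ tends to zero for every $R$. With the tail bound above and $\sum\hat\beta_r=\sum y_r$, we obtain that almost surely

$$\frac1k\sum_r\{\hat\beta_r(t_k)-\bar y\}^2\to0\quad\text{for every sequence }t_k\to\infty.\tag{11}$$

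**(ii) Degrees of freedom.** Away from ties, the map $y\mapsto\tilde y$ has Jacobian matrix $\mathrm{Id}+\lambda\Delta$, where $\Delta$ is the graph Laplacian with weights $(y_r-y_s)^{-2}$. It is thus a local diffeomorphism, and the clustering is locally constant for almost every $y$. Averaging $\tilde y$ over the cluster $A$ of $r$, the terms of $V$ within $A$ cancel. Differentiation gives

$$\frac{\partial\hat\beta_r}{\partial y_r}=\frac1{|A|}\Big\{1+\lambda\sum_{s\notin A}\frac1{(y_r-y_s)^2}\Big\}.\tag{12}$$

Fix the other coordinates. Then $y_r\mapsto\hat\beta_r$ is locally Lipschitz away from the points $y_s$. Near $y_s$, the entries $\tilde y_r$ and $\tilde y_s$ violate the order, and their average extends continuously across $y_r=y_s$. By (I3), $\hat\beta_r$ is continuous there too. With (12), it is nondecreasing and locally absolutely continuous, for almost all values of the other coordinates. Also $|\hat\beta_r|\le\max_s|y_s|$. Gaussian integration by parts and summation of (12) give the formula in (b).

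By step (i) and uniform integrability, $\mathrm{df}(t)/k\to\mathbb E\{F_t(y_1)\varepsilon_1\}=\int\rho\,dF_t$. By (I3), $|F_t(x)-x|\le t\|H\|_\infty$. So $F_t$ is not constant and the limit is positive.

**(iii) Lower bound on $N$.** We need two deterministic bounds.

For a cluster $A$ with mean $\bar y_A$, (I2) implies $\sum_{r\in A}\tilde y_r(y_r-\bar y_A)\le0$. Split $V_r$ into the terms with $s\in A$ and with $s\notin A$. Multiplied by $y_r-\bar y_A$ and summed over $A$, the first part gives $\binom{|A|}2$. The second part is decreasing in $y_r$ on $A$, so it gives a nonpositive sum. Hence $\sum_{r\in A}(y_r-\bar y_A)^2\le\lambda\binom{|A|}2$, and

$$\max_{r\in A}y_r-\min_{r\in A}y_r\le|A|\sqrt\lambda.\tag{13}$$

Next let $x_0<x_1$ be different from all $y_s$, and put

$$P^+=\sum_{y_s>x_0}\frac1{y_s-x_0},\qquad P^-=\sum_{y_s<x_1}\frac1{x_1-y_s}.$$

Suppose a cluster has points below $x_0$ and above $x_1$. On its part below $x_0$, the average of $\tilde y$ is at most $x_0+\lambda P^+$, because internal terms cancel. On its part above $x_1$, the average is at least $x_1-\lambda P^-$. By (I2),

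$$x_1-x_0\le\lambda(P^++P^-).\tag{14}$$

Fix $0<\alpha\le1/(4e)$. For large $k$, define $x_0>B$ by $\rho(x_0)=\alpha/\sqrt{kt}$, and put $x_1=x_0+3t/x_0$. Then $x_0\sim\sqrt{\log k}$.

With probability tending to one, no point lies within $k^{-2}$ of $x_0$ or $x_1$. Discard such points. The remaining terms of $P^+/k$, and those of $P^-/k$ with $y_s>x_1/4$, have expected sum $O(\rho(x_1/4)\log k)=k^{-1/32+o(1)}$. The other terms of $P^-/k$ sum to at most $4/(3x_1)$. So

$$\lambda(P^++P^-)\le\{4/3+o_P(1)\}\,t/x_0,$$

which contradicts (14). Thus, with probability tending to one, every cluster that meets $(x_1,\infty)$ lies in $(x_0,\infty)$.

Let $Z$ count the points above $x_1$. The bound on $\rho'/\rho$ gives $\mathbb EZ\ge c_t\alpha\sqrt{k/\log k}$ with $c_t>0$. Call such a point *crowded* if, for some $\nu\ge2$, at least $\nu-1$ other points of $(x_0,\infty)$ lie within $\nu\sqrt\lambda$ of it. Since $\rho$ decreases on $(x_0,\infty)$, each other point does so with probability at most $2\nu\alpha/k$. The conditional probability of being crowded is therefore at most

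$$\sum_{\nu\ge2}\frac{(2\nu\alpha)^{\nu-1}}{(\nu-1)!}\le\sum_{\nu\ge2}e^\nu(2\alpha)^{\nu-1}\le30\alpha.$$

By (13), points that are not crowded are singleton clusters. By Markov's inequality, at most $\mathbb EZ/4$ points are crowded, except with probability $120\alpha$. Also $Z\ge\mathbb EZ/2$ with probability tending to one. Hence $N(t)\ge\mathbb EZ/4$ with probability at least $1-120\alpha-o(1)$. As $\alpha$ is arbitrary, the lower bound follows.

**(iv) Upper bound on $N$.** For large $k$, the set $D=\{\rho\ge k^{-1/2}\}$ is an interval around zero of length $O(\sqrt{\log k})$. Only $O_P(\sqrt k)$ points lie outside it. Put

$$S_1=\sum_{y_r\in D}\frac{\partial\hat\beta_r/\partial y_r}{k\rho(y_r)},\qquad S_2=\sum_{y_r\in D}\frac1{k\rho(y_r)}.$$

Then $\mathbb ES_2=|D|$. Moreover, $\mathbb ES_1=\mathbb E\int_D(\partial\hat\beta_1/\partial y_1)\,dy_1$ is the expected increase of $\hat\beta_1$ across $D$. Since $|\hat\beta_1|\le\max_s|y_s|$, both expectations are $O(\sqrt{\log k})$.

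There is a $c_0>0$ such that $\rho(x')\ge c_0\rho(x)$ whenever $x'$ lies between $x$ and $-\operatorname{sgn}(x)$. By a union bound, with probability tending to one every $y_r\in D$ has another point within distance

$$\frac{3\log k}{c_0k\rho(y_r)}$$

on the side facing the origin.

Let $\mathcal A$ be the set of clusters that lie in $D$ and do not contain points of both signs. For $A\in\mathcal A$, let $\rho_A$ be the density at its member nearest to zero. The neighbor just found for this member is outside $A$. So (12) gives

$$S_1\ge\frac{c_0^2\lambda}{9\log^2k}\sum_{A\in\mathcal A}\frac{k\rho_A}{|A|},\qquad S_2\ge c_0\sum_{A\in\mathcal A}\frac{|A|}{k\rho_A}.$$

By the Cauchy–Schwarz inequality,

$$|\mathcal A|^2\le9c_0^{-3}\lambda^{-1}(\log k)^2S_1S_2=O_P(k\log^3k).$$

The remaining clusters number $O_P(\sqrt k)$. This completes (a).

**(v) Tuning.** In (c), monotonicity of $N$ and part (a) force $\hat t\to\infty$ in probability. Then (11) applies.

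For (d), consider the loss $k^{-1}\sum_r(\hat\beta_r-\theta_r)^2$. By (10) it tends to $1$ if $t_k\to0$. By (11) it tends to $\operatorname{Var}(\theta)\ge1$ if $t_k\to\infty$. For small fixed $t$, the function $x-tH$ is increasing, and the loss tends to

$$1-2t\int H'\rho+t^2\int H^2\rho.$$

The Fourier transform of $H'$ is $\pi|\xi|\hat\rho(\xi)$, so $\int H'\rho>0$ and this limit is below $1$ for small $t$. Hence, almost surely, neither $0$ nor $\infty$ is a limit point of $\hat t$. Part (a) and monotonicity of $N$ give (d). ∎

### Proof of Proposition 5

**(i) The oracle.** Put $d_r=u_r^T\Sigma^{-1}u_r$ and $\delta_r=\mathbb E(d_r\mid l)\in[1/\bar\tau,1/\underline\tau]$. Up to a term free of $\varphi$, the risk is $k^{-1}\mathbb E\sum_r(\delta_r\varphi_r-\log\varphi_r)$. It is minimized by $\varphi_r=1/\delta_r$, so the excess risk of (5) is

$$\frac1k\,\mathbb E\sum_r\Big(\frac{\delta_r}{\hat\psi_r}-1-\log\frac{\delta_r}{\hat\psi_r}\Big).\tag{15}$$

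With respect to Lebesgue measure times Haar measure, the eigenvalues and eigenvectors have joint density proportional to

$$\prod_rl_r^{(n-k-1)/2}\ \prod_{r<s}(l_s-l_r)\ \exp\Big(-\frac n2\sum_rl_rd_r\Big)\tag{16}$$

(Muirhead, 1982, Section 3.2). Let $r<s$. Exchanging $u_r$ and $u_s$ preserves Haar measure. Of the two configurations, (16) gives more weight to the one with $d_r\ge d_s$. Hence

$$\delta_1\ge\dots\ge\delta_k.$$

This ordering is the phenomenon behind Sheena and Takemura (1992).

**(ii) An identity.** Pairing the terms $(r,s)$ and $(s,r)$ shows that, for any vector $\phi$,

$$\sum_rw_r\hat d_r\phi_r=\sum_r\gamma_r\phi_r+\frac1n\sum_{r<s}(w_r+w_s)\frac{\phi_s-\phi_r}{l_s-l_r}.\tag{17}$$

Here $\gamma_r=1$ if $w_r=l_r$, and $\gamma_r=(n-k+1)/(nl_r)$ if $w_r=1$. The double sum is nonnegative for indicators of upper sets and nonpositive for indicators of lower sets. Applying this to the last and the first block of $\hat\psi$ gives

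$$\frac{n-k+1}{n\,l_k}\le\hat\psi_r\le\frac1{l_1}.\tag{18}$$

We can now identify Stein's algorithm. It starts from the pairs $(l_r,l_r\hat d_r)$ and pools groups by adding their pairs. In a first stage, a group whose second entry is not positive is pooled with the group of next larger eigenvalues. In a second stage, adjacent violators of the order are pooled.

Within a block of $\hat\psi$, every upper segment has weighted average at least the block value, which is positive by (18). So a group with nonpositive second entry is never an upper segment. By induction, the first stage pools only within blocks of $\hat\psi$. The second stage is the pool-adjacent-violators algorithm, so the result is (5) with $w_r=l_r$.

**(iii) Smooth test functions.** Put $\xi_r=\hat d_r-\delta_r$. We claim that for each fixed $g\in C_c^\infty(0,\infty)$,

$$\mathbb E\Big\{\sum_rg(l_r)\xi_r\Big\}^2=O(1).\tag{19}$$

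The argument is integration by parts, as in Stein (1986) and the loop equations of Johansson (1998). Let $q$ be the density of $l$. From (16),

$$\partial_r\log q=\frac n2\xi_r-\frac1{l_r},\qquad \partial_s\delta_r=-\frac n2\operatorname{Cov}(d_r,d_s\mid l).$$

Define $\mathcal D=\sum_rg(l_r)\partial_r$ and $W=\sum_r\{g'(l_r)+g(l_r)\partial_r\log q\}$. Explicitly,

$$W=\sum_rg'(l_r)+\frac{n-k-1}2\sum_r\frac{g(l_r)}{l_r}+\sum_{r<s}\frac{g(l_s)-g(l_r)}{l_s-l_r}-\frac n2\sum_rg(l_r)\delta_r.$$

Thus $W$ is smooth up to the boundary of the ordered region. The density $q$ vanishes on that boundary and decays exponentially, so $\mathbb EW^2=-\mathbb E\,\mathcal DW$.

Divided differences of $g$ have bounded derivatives. Hence $\mathcal D$ applied to the first three terms is $O(nk)$. For the last term,

$$\mathcal D\sum_rg(l_r)\delta_r=\sum_rg(l_r)g'(l_r)\delta_r-\frac n2\operatorname{Var}\Big(\sum_rg(l_r)d_r\,\Big|\,l\Big)\le O(k).$$

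Therefore $\mathbb EW^2=O(nk)$. Since $W=\frac n2\sum_rg(l_r)\xi_r+O(k)$, (19) follows.

**(iv) Eigenvalue counts.** Take any sequence $\Sigma\in\mathcal S_k$. It suffices to show that (15) tends to zero along subsequences on which the spectral distribution of $\Sigma$ converges. We use two known results.

- There are constants $0<a<b$ such that $a\le l_1\le l_k\le b$, except with probability exponentially small in $n$ (Davidson and Szarek, 2001, Theorem II.13).
- The spectral distribution of $S$ converges weakly in probability to a law with a continuous density on $(0,\infty)$ (Silverstein, 1995; Silverstein and Choi, 1995).

The limit law is supported in $[a,b]$, so its density is bounded. Below, $C$ denotes constants that do not depend on $k$ or $\eta$.

Fix $\eta\in(0,1/2)$, and cover $[a,b]$ by consecutive half-open windows $Q_\nu$ of length $\eta$. With probability tending to one, all eigenvalues lie in $[a,b]$ and each window contains at most $Ck\eta$ of them. We work on this event. There $w$, $\hat\psi$ and $\delta$ are bounded above and away from zero.

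Let $g_\nu$ be smooth and nondecreasing, equal to $0$ to the left of $Q_\nu$ and to $1$ to its right, with $g_\nu'\le2/\eta$. Write

$$\Xi(\phi)=\sum_rw_r\xi_r\phi_r,$$

and let $g_\nu(l)$ denote the vector $(g_\nu(l_r))_r$. Apply (19) to $1$ and $g_\nu$, multiplied by $x$ if $w_r=l_r$, and cut off smoothly outside $[a,b]$. There are finitely many windows, so

$$|\Xi(\mathbf 1)|+\max_\nu|\Xi(g_\nu(l))|=O_P(1).\tag{20}$$

**(v) A one-sided bound for steps.** Let $\chi^i_r=1\{r>i\}$, and let $Q_\nu$, with $\nu=\nu(i)$, be the window containing $l_i$. The vectors $\chi^i$ and $g_\nu(l)$ differ only at eigenvalues in $Q_\nu$. We compare $\Xi(\chi^i)$ and $\Xi(g_\nu(l))$ through (17).

The terms $\sum_r(\gamma_r-w_r\delta_r)\phi_r$ differ by at most $Ck\eta$. In the double sum, pairs with both eigenvalues outside $Q_\nu$ contribute equally. The other pairs contribute a nonnegative amount for $\chi^i$, however small their spacings. For $g_\nu(l)$, a pair with eigenvalues in $Q_\nu$ and $Q_{\nu'}$ has difference quotient at most $C/\{\eta(1+|\nu-\nu'|)\}$. These pairs contribute at most

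$$\frac Cn(k\eta)^2\sum_{\nu'}\frac1{\eta(1+|\nu-\nu'|)}\le Ck\eta\log(1/\eta).$$

With (20), uniformly in $i$,

$$\Xi(\chi^i)\ge-Ck\eta\log(1/\eta)-O_P(1).$$

Now $\hat\psi=\hat\psi_1\mathbf 1-\sum_{i<k}(\hat\psi_i-\hat\psi_{i+1})\chi^i$, and the coefficients $\hat\psi_i-\hat\psi_{i+1}$ are nonnegative with bounded sum. Therefore

$$\Xi(\hat\psi)\le Ck\eta\log(1/\eta)+O_P(1).\tag{21}$$

**(vi) Conclusion.** Smooth the oracle by

$$\tilde\delta=\delta_1\mathbf 1-\sum_{i<k}(\delta_i-\delta_{i+1})\,g_{\nu(i)}(l).$$

By step (i), $\tilde\delta$ is nonincreasing and bounded, and $\sum_r|\tilde\delta_r-\delta_r|\le Ck\eta$. By (20), $\Xi(\tilde\delta)=O_P(1)$. Since $\hat\psi$ is the weighted projection of $\hat d$ on the nonincreasing vectors,

$$\begin{aligned}\sum_rw_r(\hat\psi_r-\tilde\delta_r)^2&\le\sum_rw_r(\hat d_r-\tilde\delta_r)(\hat\psi_r-\tilde\delta_r)\\&=\Xi(\hat\psi)-\Xi(\tilde\delta)+\sum_rw_r(\delta_r-\tilde\delta_r)(\hat\psi_r-\tilde\delta_r)\\&\le Ck\eta\log(1/\eta)+O_P(1),\end{aligned}$$

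where the last line uses (21). As $\eta$ is arbitrary, $k^{-1}\sum_r(\hat\psi_r-\delta_r)^2\to0$ in probability.

On the event $a\le l_1\le l_k\le b$, the summands in (15) are bounded and at most $C(\hat\psi_r-\delta_r)^2$. So this event contributes $o(1)$.

On its complement, (18) bounds the summands by $C(l_k+1/l_1)$. The moments $\mathbb E(\operatorname{tr}S)^2$ and $\mathbb E\operatorname{tr}S^{-2}$ grow at most polynomially, while the probability of the complement is exponentially small. By the Cauchy–Schwarz inequality, the complement also contributes $o(1)$. Hence (15) tends to zero. ∎
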